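# The Stackelberg game: Black's best responses from one area formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-round Stackelberg game on a rectangle with the Manhattan metric, suppose that White plays a regular row or grid. We find the supremum of the area that one black point can capture, for every aspect ratio and any number of white points, with a position attaining or approaching it. One area formula replaces the case analysis of Byrne (2022) and corrects several entries of his tables. We also obtain Black's optimal total score when each row has an even number of points and White's cells are sufficiently elongated.

---

Two players share a rectangular arena $\mathcal P$ with the Manhattan metric. White places a set $W$ of points, and Black then places equally many points in $\mathcal P\setminus W$. Black scores the area that is strictly closer to a black point than to $W$, and wants this score to be as large as possible. Black's territory is thus the union, over the black points $v$, of the cells
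$$V^+(v)=\{z\in\mathcal P:\ \|z-v\|_1<d(z,W)\}.$$
We write $A(v)$ for the area of $V^+(v)$ and put $A^*=\sup_v A(v)$.

The Voronoi game, in which only the winner matters, is due to Ahn et al. (2004). Its one-round version was studied for Euclidean distance by Cheong et al. (2004) and by Fekete and Meijer (2005), and for Manhattan distance by Byrne et al. (2023). Averbakh et al. (2015) gave a polynomial algorithm for maximising $A(v)$ against an arbitrary $W$. It partitions the arena into regions on which the structure of $V^+(v)$ is constant.

Byrne (2022) applied that partition to rows and grids. His main result is the determination of Black's best point in both settings, recorded in a series of tables. From it he deduces an optimal arrangement against an even row in a sufficiently tall arena. The derivation lists the possible polygons $V^+(v)$, optimises each according to the sides of $\mathcal P$ that it touches, and compares the optima. We know of no other proof.

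We prove this result, with corrected tables, without listing polygons. We start from the familiar fact that the Manhattan distance to a product set is a sum of two one-dimensional distances. This gives the length of every vertical slice of $V^+(v)$, and hence one formula covering rows, grids and boundary effects. No earlier result is used. Three ideas are Byrne's: moving Black's point to the line midway between two rows, the arrangements in Theorems 3 and 5, and deducing the optimality of an arrangement in a tall arena from a shorter one.

Throughout, White plays $a$ rows of $b$ points, scaled so that White's cells have width $1$ and height $\rho$:
$$\mathcal P=[0,b]\times\left[-\tfrac\rho2,\left(a-\tfrac12\right)\rho\right],\qquad W=X\times Y,$$
$$X=\{\tfrac12,\tfrac32,\dots,b-\tfrac12\},\qquad Y=\{0,\rho,\dots,(a-1)\rho\}.$$
For a $1\times n$ row in a $p\times q$ arena, the unit of length is $p/n$ and $\rho=nq/p$. For an $a\times b$ grid with $p/a\ge q/b$, we interchange the axes and take $q/b$ as the unit, so that $\rho=pb/(qa)\ge1$.

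Section 1 proves the formula, Sections 2 and 3 apply it to rows and grids, and Section 4 accounts for the differences from Byrne's tables.

## 1. The theft from White's cells

Call $v=(x,y)$ *steep* if $d(y,Y)>d(x,X)$, and *flat* if $d(y,Y)<d(x,X)$. Interchanging the axes and dividing lengths by $\rho$ turns flat points into steep ones and replaces $(a,b,\rho)$ by $(b,a,1/\rho)$.

No other points are needed to compute $A^*$. Indeed, any $v$ is a limit of steep or flat points $v_j$. Each point of $V^+(v)$ lies in $V^+(v_j)$ for all large $j$, so $A(v)\le\liminf A(v_j)$.

Let $v$ be steep. Translate and reflect vertically so that a nearest row has height $0$ and $0<y\le\rho/2$. Put $\theta=1$ if there is a row at height $\rho$, and $\theta=\frac12$ if instead the arena ends at height $\rho/2$.

The *shadow* of $v$ is the open interval $(x-y,x+y)$. It contains $k\ge1$ points of $X$, including one nearest to $x$. Translate horizontally so that these are $\frac12,\dots,k-\frac12$; then $x\in[0,k]$. Let $\alpha,\beta>0$ be the lengths by which the shadow overhangs these points on the left and on the right, so that
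$$x=\frac{k+\beta-\alpha}2,\qquad y=\frac{k-1+\alpha+\beta}2.\tag{1}$$

An end of the shadow is *inner* if $X$ has a further point on that side. The overhang at an inner end is at most $1$. If just one end is inner, we reflect to make it the right one. Define $\sigma\in[0,1]$ and $D$ as follows.

| Inner ends | $\sigma$ | $D$ |
|---|---|---|
| both | $(\alpha+\beta)/2$ | $\alpha\beta/2$ |
| right only | $\beta/2$ | $\alpha\beta/2-\alpha^2/4$ |
| neither (that is, $k=b$) | $0$ | $-(\alpha-\beta)^2/4$ |

**Lemma 1.** *Every steep point $v$ satisfies*
$$A(v)=\left(\frac\rho2-y\right)(k+\sigma)+\theta\left(ky-\frac{k(k-1)}4+D\right).\tag{2}$$
*If $a\ge2$, moving $v$ vertically to a point midway between two consecutive rows keeps it steep and does not decrease $A(v)$.*

*Proof.* A point $(s,t)\in\mathcal P$ lies in $V^+(v)$ exactly when $f(s)<g(t)$, where
$$f(s)=|s-x|-d(s,X),\qquad g(t)=d(t,Y)-|t-y|.$$
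Distance functions are $1$-Lipschitz. Hence $f$ does not decrease as $s$ moves away from $x$, and $g$ does not increase as $t$ moves away from $y$. In particular $f\ge f(x)>-y$.

The function $g$ rises from $-y$ to $y$ with slope $2$ on $[0,y]$ and equals $y$ on $[y,\rho/2]$. If $\theta=1$, it then returns to $-y$ with slope $-2$ on $[\rho/2,\rho/2+y]$. So the vertical slice of $V^+(v)$ at $s$ is empty if $f(s)\ge y$, and otherwise has length
$$\frac\rho2-y+\theta\,\bigl(y-f(s)\bigr).\tag{3}$$
In either case the length is at most $\max\{0,\rho/2-f(s)\}$, with equality when $\theta=1$ and $y=\rho/2$. As $f$ does not depend on $y$, the second assertion follows.

It remains to integrate (3). For $s\in[0,k]$, a point $w\in X$ nearest to $s$ lies in the shadow, so $f(s)\le|w-x|<y$. By (1),
$$\int_0^k(y-f)=ky-\frac{x^2+(k-x)^2}2+\frac k4=ky-\frac{k(k-1)}4-\frac{(\alpha-\beta)^2}4.$$
If the right end is not inner, the arena stops at $s=k$. If it is inner, then $y-f(s)=\beta-2(s-k)$ on $[k,k+\frac12]$. The nonempty slices then continue for a further width $\beta/2$, which adds $\beta^2/4$ to the integral. The left end behaves in the same way with $\alpha$.

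The nonempty slices therefore occupy an interval of length $k+\sigma$, on which $y-f$ has integral $ky-k(k-1)/4+D$. This gives (2). ∎

## 2. Black's optimal strategy against a $1\times n$ row

Here $a=1$ and $b=n$. Put
$$L_k=\frac{k\rho}2-\frac{3k(k-1)}8,\qquad 
(\kappa,\rho_n)=\begin{cases}(1,\ 5-2\sqrt3)&\text{if }n=2,\\[2pt] (\frac34,\ 4-\sqrt6)&\text{if }n\ge3.\end{cases}$$
Thus $\rho_n\in(\frac32,2)$ is the smaller root of $(\rho-1)^2=4\kappa(2\rho-3)$. The notation $(x,y)^+$ means that the stated area is the limit of $A(x,y+\varepsilon)$ as $\varepsilon\downarrow0$.

### 2.1 The best point

**Theorem 2.** *Against a $1\times n$ row, for any $n\ge1$ and $\rho>0$, the value $A^*$ and an optimal position are as follows.*

| Optimum | Area $A^*$ | Condition |
|---|---|---|
| $(\frac12,0)^+$ | $\frac\rho2$ | $n=1$ or $\rho\le1$ |
| $(\frac{\rho+1}4,\frac{\rho-1}4)^+$ | $\frac\rho2+\frac{(\rho-1)^2}{16}$ | $n=2$ and $1<\rho\le\rho_n$ |
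| $(\frac32,\frac{\rho-1}3)$ | $\frac\rho2+\frac{(\rho-1)^2}{12}$ | $n\ge3$ and $1<\rho\le\rho_n$ |
| $(\frac k2,\frac{k-1}2)^+$ with $k=\min\{n,\lceil\frac{2\rho}3\rceil\}$ | $L_k$ | $n\ge2$ and $\rho\ge\rho_n$ |

*Proof.* Whenever White's rows consist of single points, (2) has $k=1$, $\sigma=0$ and $D\le0$, so a steep point captures at most half the area of a white cell. After interchanging the axes, this applies to all flat points in our arena. They therefore have $A\le\rho/2=L_1$, as do all points when $n=1$.

Now let $n\ge2$ and let $v$ be steep. Put $\mu=(\alpha+\beta)/2\ge\sigma$. Substituting $\theta=\frac12$ and (1) into (2) gives
$$A(v)=L_k+\frac\sigma2(\rho-2k+1)-\frac k2(\mu-\sigma)-\left(\sigma\mu-\frac D2\right).\tag{4}$$
With two, one or no inner ends, the last bracket equals
$$\frac34\sigma^2+\frac{(\alpha-\beta)^2}{16},\qquad \sigma^2+\frac{\alpha^2}8,\qquad\frac{(\alpha-\beta)^2}8$$
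respectively. Two inner ends require $n\ge3$, so in all cases
$$A(v)\le L_k+\frac\sigma2(\rho-2k+1)-\kappa\sigma^2.\tag{5}$$

**Shadows with $k\ge2$.** If $k=n$, then $\sigma=0$ and $A(v)\le L_n$. If $2\le k<n$, then
$$\frac{\rho-2k+1}2\le\frac\rho2-\frac{3k}4=L_{k+1}-L_k,$$
so $A(v)\le(1-\sigma)L_k+\sigma L_{k+1}$. Thus $A(v)\le\max_{1\le j\le n}L_j$. The formula for $L_{k+1}-L_k$ shows that this maximum occurs at $j=\min\{n,\lceil2\rho/3\rceil\}$.

**Shadows with $k=1$.** Here (5) gives
$$A(v)\le\frac\rho2+\frac\sigma2(\rho-1)-\kappa\sigma^2\le Q:=\frac\rho2+\frac{\max\{0,\rho-1\}^2}{16\kappa}.\tag{6}$$
For $\rho\le\rho_n$ we have $Q\ge L_2$, with equality at $\rho_n$. In this range the largest $L_j$ is $L_1$ or $L_2$, so $A^*\le Q$.

For fixed $\sigma$, the middle expression in (6) has slope $(1+\sigma)/2\le1$ in $\rho$, whereas $L_2$ has slope $1$. It is therefore at most $L_2$ for all $\rho\ge\rho_n$, and in that range $A^*\le\max_jL_j$.

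**Sharpness.** Evaluate (4) at the listed positions. The first and fourth have $\alpha=\beta\to0$, and the fourth lies in the arena because $(k-1)/2<\rho/3$. The second has $k=1$, $\alpha\to0$ and $\beta\to(\rho-1)/2$. The third has $k=1$, two inner ends and $\alpha=\beta=(\rho-1)/3$. ∎

### 2.2 The best arrangement

**Theorem 3.** *Let $n$ be even and $\rho\ge\rho_n$. Against a $1\times n$ row, the supremum of Black's score is $n(\rho-\frac34)$. It is approached, as $\varepsilon\downarrow0$, by the points*
$$\left(2i-1,\ \pm(\tfrac12+\varepsilon)\right),\qquad 1\le i\le n/2.$$

*Proof.* Each listed point has $k=2$ and $\alpha=\beta=\varepsilon$, so the area of its cell tends to $L_2=\rho-\frac34$. By the proof of Lemma 1, this cell lies on one side of the row, with abscissae within $\varepsilon/2$ of $[2i-2,2i]$. The overlaps therefore have area tending to zero, and the score tends to $n(\rho-\frac34)$.

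For the upper bound, let $S=[0,n]\times[-\rho_n/2,\rho_n/2]$. No black point captures more than $\rho_n-\frac34$ of $S$. For a point in $S$, this is Theorem 2 with $S$ as the arena. A point outside $S$ can be moved vertically to the nearer edge of $S$, which brings it closer to every point of $S$. Since $S$ has area $n\rho_n$, any $n$ black points leave an area of at least $3n/4$ uncaptured. ∎

## 3. Black's optimal strategy against an $a\times b$ grid

Here $a,b\ge2$. For $1\le k\le b$ put
$$M_k=\frac{k\rho}2-\frac{k(k-1)}4,\qquad G_k=M_k+c_k(\rho-k+1)^2,\qquad 
c_k=\begin{cases}1/8&\text{if }k\le b-2,\\ 1/12&\text{if }k=b-1,\\ 0&\text{if }k=b.\end{cases}$$

### 3.1 The best point

**Theorem 4.** *Let $a,b\ge2$ and, without loss of generality, $\rho\ge1$. If $b=2$, $a\ge3$ and $\rho<\sqrt{3/2}$, then $A^*=\frac\rho2+\frac18$, attained at $(1,\rho)$. In every other case, $A^*$ and a point attaining it are as follows.*

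| Optimum | Area $A^*$ | Condition |
|---|---|---|
| $(1+\frac k2,\frac\rho2)$ with $k\in\{1,\dots,b-2\}$ nearest to $\rho$ | $G_k$ | $\rho\le b+1-\sqrt6$ |
| $(\frac{\rho+2b-1}6,\frac\rho2)$ | $G_{b-1}$ | $b+1-\sqrt6\le\rho\le b+1-\sqrt3$ |
| $(\frac b2,\frac\rho2)$ | $G_b$ | $\rho\ge b+1-\sqrt3$ |

*For $b=2$ the first range is empty.*

*Proof.* Let $T$ denote the tabulated area.

**Steep points.** By Lemma 1 we may take $\theta=1$ and $y=\rho/2$. Then (1) and (2) become
$$\alpha+\beta=\rho-k+1,\qquad A(v)=M_k+D.$$
We always have $D\le\alpha\beta/2\le(\alpha+\beta)^2/8$. If $k=b-1$, exactly one end is inner and $12D=(\alpha+\beta)^2-(2\alpha-\beta)^2$. If $k=b$, then $D\le0$. Hence, for any $\rho>0$,
$$A(v)\le G_k.\tag{7}$$

The three tabulated points give equality. They have, respectively,

- two inner ends and $\alpha=\beta=\frac12(\rho-k+1)\in(0,1)$;
- $k=b-1$ and $\beta=2\alpha=\frac23(\rho-b+2)\in(0,1)$;
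- $k=b$ and $\alpha=\beta=\frac12(\rho-b+1)>0$.

Expanding the definition of $G_k$ gives
$$G_k=\frac{2\rho^2+2\rho+1-(\rho-k)^2}8\qquad(k\le b-2),$$
$$G_{b-1}-G_{b-2}=\frac{6-(b+1-\rho)^2}{24}\quad(b\ge3),\qquad G_b-G_{b-1}=\frac{3-(b+1-\rho)^2}{12}.$$
For $\rho\le b$ these identities show that $T=\max_kG_k$, so $A(v)\le T$.

For $\rho>b$ we have $T=M_b$, and $M_1<\dots<M_b$ because $M_{k+1}-M_k=(\rho-k)/2$. The case $k=b$ is covered by (7). If $k<b$, then $\beta\le1$ and $\alpha+\beta>2$, so $(\alpha-1)(\beta-1)\le0$. Therefore
$$D\le\frac{\alpha\beta}2\le\frac{\alpha+\beta-1}2=M_{k+1}-M_k,$$
and $A(v)\le M_{k+1}\le T$. Thus $T$ is the maximum over steep points.

**Flat points.** Interchange the axes. Every shadow now has length at most $1/\rho\le1$, so $k=1$. Scaling (7) back by $\rho^2$ gives
$$A(v)\le\frac\rho2+c,\qquad c=\begin{cases}1/8&\text{if }a\ge3,\\ 1/12&\text{if }a=2.\end{cases}$$
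For $a\ge3$ the point $(1,\rho)$ attains this bound, since its shadow has two inner ends with equal overhangs.

If $\rho>b$, then $T\ge M_2=\rho-\frac12>\frac\rho2+c$. If $\rho\le b$, then $T\ge G_1=\frac\rho2+c_1\rho^2$. A flat point can therefore exceed $T$ only if $c_1\rho^2<c$, which means $b=2$, $a\ge3$ and $\rho<\sqrt{3/2}$. In that case $T=G_1$, because $\sqrt{3/2}<3-\sqrt3$, and $(1,\rho)$ does exceed it. ∎

### 3.2 The best arrangement

Byrne (2022, §5.5.2) suggests repeating the arrangement of Theorem 3 along every row of the grid, and leaves its optimality open. The strip argument settles this when the rows are far enough apart.

**Theorem 5.** *Let $b$ be even and $\rho\ge1+2\rho_b$. Against an $a\times b$ grid, the supremum of Black's score is $ab(\rho-\frac34)$. It is approached by playing the arrangement of Theorem 3 along each row.*

*Proof.* The lower bound is Theorem 3, applied in the band of height $\rho$ about each row.

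For the upper bound, centre a strip of height $\rho_b$ on each row. Every point of these strips is within $(1+\rho_b)/2$ of $W$. Assign each black point to a nearest row. Its distance from the strip of any other row is at least $(\rho-\rho_b)/2\ge(1+\rho_b)/2$, so it captures nothing there. In its own strip it captures at most $\rho_b-\frac34$, as in the proof of Theorem 3. The strips have total area $ab\rho_b$, so an area of at least $3ab/4$ remains uncaptured. ∎

We make no claim about optimal arrangements outside the ranges of Theorems 3 and 5.

## 4. Comparison with the earlier tables

The steep points whose shadow contains $k$ points of $X$ correspond to "Section $k+1$" of Byrne's partition. He places his optima near the middle of the row. Ours can be translated there, since (2) depends only on $\theta$, $k$, the overhangs and which ends are inner. Theorems 2 and 4 differ from his tables for four computational reasons.

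1. In his §5.2.2, the area for Section $2l+1$ ends with the term $-l(l+1)p^2/(4n^2)$, although the preceding line sums to $-l^2p^2/(4n^2)$. In our units, $L_2$ is consequently tabulated as $\rho-1$ for $n\ge3$, while the score in his §5.3.2 corresponds to the correct value $\rho-\frac34$. The correction moves his threshold $4-\sqrt3$ to $4-\sqrt6$ and makes every $k\le n$ optimal for some $\rho$. Theorem 3 contains his arrangement result, which is stated for $\rho\ge4-\sqrt3$.

2. In his §5.5.1, the coefficient of $\rho$ in the optimum for $k=2l\le b-2$ appears as $(4l-1)/4$. In $G_{2l}$ it is $(2l+1)/4$.

3. For $b\ge3$ his values for $k=b-1$ are too small, so the middle line of Theorem 4 is absent. For example, when $b=3$ and $\rho=2$ his maximum is $3/2$, but the point $(\frac76,1)$ captures $19/12$.

4. For $b=2$ the last transition occurs at $\rho=3-\sqrt3$. His tables use the other root, $3+\sqrt3$.
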